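# An optimal method of learning: the exact rationality limit of continuous, symmetric predictions in positive games

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A learning model is useful for prediction when it leads to one outcome in each game. We determine how rational such a prediction can be on the class of all $n$-person games with $m$ actions per player and positive payoffs. Among predictions that are continuous in the payoffs and ignore the names of players and actions, one is optimal for all criteria at once: play each action in proportion to the $1/(n-1)$-th power of its expected payoff. A guarantee that is closed, and preserved when probability is tilted toward better actions, can be met in every game if and only if this rule meets it. The largest share of the best-reply payoff that can be guaranteed is exactly

$$\rho_{n,m}=\min_{0\le s\le 1}\frac{1+(m-1)s^n}{1+(m-1)s},$$

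which is $2/(1+\sqrt m)$ for two players. This value also holds without symmetry, provided that a unique best reply is always a most likely action. For $m=2$ continuity alone suffices.

## 2 Introduction

Peng [1] proposed a learning model in which propensities are reinforced in proportion to expected payoffs. Its rest points are the *payoff proportional equilibria* (PPE). A two-person positive game has exactly one PPE, so the model makes a single prediction. The players in that prediction are not fully rational, and [1] suggests an exponent $\alpha$ that should move them toward Nash equilibrium. This raises a question about all learning models: how much rationality is compatible with a single prediction in every game?

We answer the question for continuous predictions under standard symmetry or monotonicity assumptions. The predictions may use every player's payoffs and unlimited computation. The answer is Peng's rule for two players, and its power $1/(n-1)$ for $n$ players.

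- **Every payoff vector (Theorems 2 and 3).** Take a continuous prediction that treats players alike and either ignores action labels or respects the ranking of payoffs. For every positive vector $v$, there are games in which its players face exactly the expected payoffs $v$ and, in the limit, choose no better than the power rule. This determines all achievable guarantees.
- **The exact share (Theorem 4).** The best guaranteed share of the best-reply payoff is $\rho_{n,m}$ among continuous predictions that ignore action labels or make a unique best reply a most likely action. For $m=2$ it is the best among all continuous predictions.
- **Approximate monotonicity (Theorem 5).** For fixed $n$, a continuous prediction can beat the order $m^{-(n-1)/n}$ only by sometimes playing a much worse action much more often than a better one.

The closest earlier work is by Tang and Zhang [2]. They show that the two-person equilibrium is unique and secures the share $2/(1+\sqrt m)$. We prove the converse, extend both directions to $n$ players, and replace this one criterion by all guarantees. Without continuity, a share of $1/2$ is easy to obtain for two players [3].

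Power choice rules go back to Luce [4] and were used in games in [5, 6]. Uniqueness at the exponent $1/(n-1)$ belongs to nonlinear Perron–Frobenius theory [7, 8, 9], and we do not claim it as new. It is classical that exact equilibria cannot be selected continuously; see [10]. Invariance under renaming is a standard requirement [11], and [12] uses symmetric coordination games to show which equilibria it excludes. The impossibility theorems of [13, 14] concern convergence to Nash equilibria and do not identify the best attainable behavior.

Section 3 gives the model, and Section 4 shows that the power rule yields a continuous prediction. Section 5 proves the main theorem, Section 6 computes the optimal share, and Section 7 contains extensions.

## 3 Learning Model

### 3.1 Definition

Fix $n\ge2$ and $m\ge2$, and put $d=n-1$. Let $\Delta$ be the set of probability vectors on $[m]=\{1,\dots,m\}$.

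**3.1.1** *A positive game $G$ consists of payoff functions $U_i:[m]^n\to(0,\infty)$, $i=1,\dots,n$.* At a profile $x\in\Delta^n$, let $u_{ia}$ be the expected payoff of action $a$ to player $i$. Her *share* is

$$r_i=\frac{\sum_a x_{ia}u_{ia}}{\max_a u_{ia}} .$$

A profile is a Nash equilibrium exactly when every share is $1$.

**3.1.2** *A prediction is a map $\phi$ from positive games to $\Delta^n$.* Its guaranteed share $r(\phi)$ is the infimum of $r_i$ at $\phi(G)$ over all $G$ and $i$. With payoffs evaluated at $x=\phi(G)$, we call $\phi$

- *label-free* if applying one permutation of $[m]$ to all players' actions permutes the prediction in the same way;
- *anonymous* if two players get the same strategy whenever exchanging them leaves the game unchanged;
- *monotone* if $u_{ia}>u_{ib}$ implies $x_{ia}\ge x_{ib}$;
- *top-monotone* if $x_{ia}\ge x_{ib}$ for all $b$ whenever $a$ is the unique best reply of $i$;
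- *$K$-monotone*, for $K\ge1$, if $u_{ia}>Ku_{ib}$ implies $x_{ib}\le Kx_{ia}$.

*Symmetric* means label-free and anonymous. Monotone is the same as $1$-monotone, and it implies top-monotone.

**3.1.3** For a positive vector $v$ and $y,z\in\Delta$, write $y\preceq_v z$ if

$$y_az_b\le y_bz_a\qquad\text{whenever } v_a\ge v_b .$$

This is the likelihood ratio order: $z$ favors the better action of each pair at least as strongly as $y$ does.

*A guarantee $\Gamma$ assigns to each positive vector $v$ a closed set $\Gamma_v\subseteq\Delta$ such that $y\in\Gamma_v$ and $y\preceq_v z$ imply $z\in\Gamma_v$.* A prediction *meets* $\Gamma$ if $x_i\in\Gamma_{u_i}$ at $x=\phi(G)$, for every game and every player.

### 3.2 Learning model

Given a response map $F_G:\Delta^n\to\Delta^n$ and any initial profile, the players update as in [1]:

$$x(t)=\frac{t\,x(t-1)+F_G(x(t-1))}{t+1}. \tag{1}$$

The *power rule* is

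$$P(v)_a=\frac{v_a^{1/d}}{\sum_b v_b^{1/d}},\qquad F_G(x)_i=P(u_i(x)).$$

For two players this is the model of [1].

### 3.3 Comments

(1) Continuity is forced by global convergence. Suppose $F_G(x)$ is jointly continuous in $G$ and $x$. Suppose also that in each game the process (1) has the same limit $\phi(G)$ from every initial profile. Since

$$x(t)=\frac1{t+1}\Big(x(0)+\sum_{k<t}F_G(x(k))\Big), \tag{2}$$

the limit is a fixed point of $F_G$. Every fixed point is a constant trajectory, so $\phi(G)$ is the only one. Hence $\phi$ has a closed graph, and it is continuous because $\Delta^n$ is compact.

(2) Convergence is not needed for our bounds. The output at a fixed time of a deterministic algorithm with continuous steps is a continuous prediction. So is the output of a neural network with continuous activations. These predictions are symmetric when the algorithm or network is.

(3) Guarantees cover the usual criteria. If $f$ is nondecreasing and $y\preceq_v z$, then

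$$\sum_a (z_a-y_a)f(v_a)=\sum_{a<b}\big(f(v_a)-f(v_b)\big)(z_ay_b-z_by_a)\ge0 .$$

So any lower bound on $\sum_a y_af(v_a)$ is a guarantee, even if the bound and $f$ depend on $v$. This includes bounds on the share, on regret, and on the probability of a best reply.

## 4 Convergence Property

For positive vectors let

$$h(y,z)=\ln\max_{a,b}\frac{y_az_b}{y_bz_a}$$

be Hilbert's projective distance.

**Lemma 1** [7] (Birkhoff). *For each matrix $A$ with positive entries there is $\tau<1$ such that $h(Ay,Az)\le\tau\,h(y,z)$ for all positive $y,z$.*

The next theorem is a standard use of this lemma. We include the proof for completeness.

**Theorem 1.** *In every positive game the power rule has exactly one fixed point $\phi^*(G)$, and (1) converges to it from every initial profile. The prediction $\phi^*$ is continuous, symmetric and monotone.*

**Proof.** We have $u_i(x)=A_i\big(\bigotimes_{j\ne i}x_j\big)$ for a positive matrix $A_i$. The distance $h$ adds over tensor products, and $h(P(v),P(v'))=h(v,v')/d$. For positive profiles put $H(x,x')=\max_i h(x_i,x_i')$. By Lemma 1 there is $\tau<1$ with

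$$H(F_G(x),F_G(x'))\le\tau H(x,x'). \tag{3}$$

Brouwer's theorem gives a fixed point $x^*$. All fixed points are positive, so (3) shows that it is unique.

The coordinates of $F_G$ are bounded away from zero. By (2), so are those of $x(t)$ for $t\ge1$. Thus $R=\limsup_t H(x(t),x^*)$ is finite. Let $R'>R$. By (3), for all large $k$ the point $F_G(x(k))$ lies in the closed $H$-ball of radius $\tau R'$ about $x^*$. This ball is defined by linear inequalities, so it is compact and convex. By (2) it contains every limit point of $x(t)$. Hence $R\le\tau R'$ for all $R'>R$, and $R=0$.

Continuity follows from comment (1). Symmetry follows from uniqueness, and monotonicity from the form of $P$. □

## 5 The Limit of Any Prediction

We use weighted unanimity games. For $c\in(0,\infty)^m$ and $0<\varepsilon<1$, the game $G_\varepsilon(c)$ has payoffs

$$U_i(a_1,\dots,a_n)=c_{a_i}\big(\varepsilon+\mathbf 1[a_1=\dots=a_n]\big).$$

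Its expected payoffs are

$$u_{ia}=c_a\Big(\varepsilon+\prod_{j\ne i}x_{ja}\Big)\in\big[\varepsilon c_a,\,(1+\varepsilon)c_a\big]. \tag{4}$$

The idea is to tune $c$ until the prediction itself produces a prescribed payoff vector. The tuning uses the following form of the Poincaré–Miranda theorem.

**Lemma 2.** *Let $B=\prod_k[\ell_k,\ell_k']$ be a box and let $g=(g_k)$ be continuous on $B$. There is $z\in B$ such that, for each $k$, one of the following holds:*

- $g_k(z)=0$;
- $z_k=\ell_k$ *and* $g_k(z)>0$;
- $z_k=\ell_k'$ *and* $g_k(z)<0$.

**Proof.** Take a Brouwer fixed point of the map that sends $z$ to the nearest point of $B$ to $z-g(z)$. □

Many profiles in $G_\varepsilon(c)$ are consistent with monotone play, including profiles concentrated on an action of small weight. The next lemma shows that a continuous prediction cannot use them.

**Lemma 3.** *Let $\phi$ be continuous, and let $x=\phi(G_\varepsilon(c))$.*

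*(1) If $\phi$ is $K$-monotone and $c_a\ge K^nc_b$, then $x_{ib}\le Kx_{ia}$ for all $i$.*

*(2) If $\phi$ is top-monotone and $c_a=\max_b c_b$, then $x_{ib}\le x_{ia}$ for all $i$ and $b$.*

*(3) If $\phi$ is label-free or monotone and $c_a=c_b$, then $x_{ia}=x_{ib}$ for all $i$.*

**Proof.** Fix $\varepsilon$, and regard $x$ and $u$ as continuous functions of $c$.

(1) We may assume $a\ne b$. The set $W=\{c:c_a>K^nc_b\}$ is connected. Let $V$ consist of those $c\in W$ at which $u_{ia}>Ku_{ib}$ for every $i$. Then $V$ is open. By (4) it contains every $c$ with $c_a/c_b$ large enough.

On $V$, and hence on its closure, $x_{jb}\le Kx_{ja}$ for every $j$. At a point of this closure that lies in $W$, (4) gives

$$u_{ib}\le K^{n-1}\frac{c_b}{c_a}\,u_{ia}<\frac{u_{ia}}K .$$

So $V$ is also closed in $W$, and $V=W$. The claim extends to $c_a=K^nc_b$ by continuity.

(2) Let $W=\{c:c_a>c_b\text{ for all }b\ne a\}$. Let $V\subseteq W$ be the set on which $a$ is every player's unique best reply. Again $V$ is open and nonempty. On its closure $x_{jb}\le x_{ja}$ for all $j$ and $b$. At closure points in $W$ this gives $u_{ib}\le(c_b/c_a)u_{ia}<u_{ia}$ for $b\ne a$. Thus $V=W$, and continuity finishes the proof.

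(3) If $\phi$ is label-free, exchange $a$ and $b$, which leaves the game unchanged. If $\phi$ is monotone, apply (1) in both directions with $K=1$. □

**Theorem 2.** *Let $\phi$ be continuous and anonymous, and either label-free or monotone. For every $v\in(0,\infty)^m$ there is a sequence of positive games with these properties:*

- *in each game, every player's expected payoff vector at the predicted profile is exactly $v$;*
- *the players' common predicted strategy converges to some $y$ with $y\preceq_v P(v)$.*

**Proof.** Index the actions so that $v_1\ge\dots\ge v_m$, and fix $\varepsilon$. By anonymity, all players in $G_\varepsilon(c)$ get one strategy $y=y(c)$. They therefore have the same payoff vector,

$$u_a=c_a(\varepsilon+y_a^d).$$

Use the coordinates $z_a=\ln(c_a/c_{a+1})$ for $a<m$, and $z_m=\ln c_m$. Consider the box given by

$$0\le z_a\le\ln\frac{v_a}{v_{a+1}}+\ln\frac{1+\varepsilon}{\varepsilon}\quad\text{if }v_a>v_{a+1},\qquad z_a=0\quad\text{if }v_a=v_{a+1},$$

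$$\ln\frac{v_m}{1+\varepsilon}\le z_m\le\ln\frac{v_m}{\varepsilon}.$$

On this box define

$$g_a=\ln\frac{u_a}{u_{a+1}}-\ln\frac{v_a}{v_{a+1}}\quad(a<m),\qquad g_m=\ln\frac{u_m}{v_m}.$$

Let $a<m$. If $z_a=0$, Lemma 3(3) gives $y_a=y_{a+1}$, so $u_a=u_{a+1}$ and $g_a\le0$. In particular $g_a$ vanishes on the whole box when $v_a=v_{a+1}$. When $v_a>v_{a+1}$, the bounds in (4) give $g_a\ge0$ at the upper end of $z_a$. The same bounds give $g_m\le0$ at the lower end of $z_m$, and $g_m\ge0$ at the upper end.

Both boundary alternatives in Lemma 2 are therefore impossible. So $g=0$ at some point of the box, and there $u=v$.

At every point of the box, $v_a\ge v_b$ implies $c_a\ge c_b$. At our point $c_a=v_a/(\varepsilon+y_a^d)$, so

$$v_b(\varepsilon+y_a^d)\le v_a(\varepsilon+y_b^d)\qquad\text{whenever }v_a\ge v_b .$$

Let $\varepsilon\to0$ along a sequence on which the strategies converge, and call the limit $y$. Then $y_av_b^{1/d}\le y_bv_a^{1/d}$ whenever $v_a\ge v_b$. This says that $y\preceq_vP(v)$. □

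**Theorem 3.** *For any guarantee $\Gamma$, the following are equivalent.*

*(1) Some continuous symmetric prediction meets $\Gamma$.*

*(2) Some continuous, anonymous and monotone prediction meets $\Gamma$.*

*(3) $P(v)\in\Gamma_v$ for every positive vector $v$.*

*(4) The limit $\phi^*$ of learning with the power rule meets $\Gamma$.*

**Proof.** Assume (1) or (2), and fix $v$. The strategies in Theorem 2 lie in $\Gamma_v$. This set is closed, so it contains their limit $y$. Since $y\preceq_vP(v)$, it also contains $P(v)$. This proves (3).

At $\phi^*(G)$ we have $x_i=P(u_i)$, so (3) implies (4). By Theorem 1, (4) implies (1) and (2). □

Thus there is no trade-off between criteria, or between payoff vectors. The comparison is between guarantees over all positive games. Another prediction may still do better in a particular game.

For models in which players react only to their expected payoffs, we obtain a pointwise statement.

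**Corollary 1.** *Let $Q:(0,\infty)^m\to\Delta$ be continuous. Assume that $Q$ commutes with permutations, or that $v_a>v_b$ implies $Q(v)_a\ge Q(v)_b$. If the system $x_i=Q(u_i(x))$ has a unique solution in every positive game, then $Q(v)\preceq_vP(v)$ for every $v$.*

**Proof.** The solution has a closed graph, so it is a continuous prediction. By uniqueness it is anonymous, and it is label-free or monotone. In all the games supplied by Theorem 2, the predicted strategy is $Q(v)$. □

## 6 Share of the Best-Reply Payoff

For the share, anonymity is unnecessary and monotonicity can be weakened.

**Theorem 4.** *The power rule has $r(\phi^*)=\rho_{n,m}$. A continuous prediction $\phi$ has $r(\phi)\le\rho_{n,m}$ in each of the following cases:*

*(1) $\phi$ is top-monotone;*

*(2) $\phi$ is label-free;*

*(3) $m=2$.*

**Proof.** Write $\rho=\rho_{n,m}$. Consider a player at $\phi^*(G)$, and fix one of her best replies. For each of her other $m-1$ actions put $s_b=(u_b/\max_au_a)^{1/d}$. Let $\bar s$ be the mean of these numbers. By convexity her share is

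$$\frac{1+\sum_bs_b^n}{1+\sum_bs_b}\ge\frac{1+(m-1)\bar s^{\,n}}{1+(m-1)\bar s}\ge\rho .$$

So $r(\phi^*)\ge\rho$, and equality will follow from (1).

Let $s$ be a minimizer in the definition of $\rho$. The function being minimized equals $1$ at both ends and is smaller in between, so $0<s<1$.

(1) Consider $G_\varepsilon(c)$ with $c_1=1$ and $c_b\in[\varepsilon,1]$ for $b\ge2$. By Lemma 3(2), action $1$ is a most likely action of every player. Hence $x_{i1}\ge1/m$. Put

$$s_{ib}=\frac{x_{ib}}{x_{i1}}\in[0,1],\qquad \Pi_b=\prod_is_{ib},\qquad g_b=\Pi_b-s^n .$$

If $c_b=1$, Lemma 3(2) also applies to $b$, so $\Pi_b=1$ and $g_b>0$. Lemma 2 therefore gives a point at which, for each $b\ge2$,

$$\Pi_b=s^n,\qquad\text{or}\qquad c_b=\varepsilon\ \text{ and }\ \Pi_b>s^n .$$

In both cases $\Pi_b\ge s^n$ and $c_b\Pi_b\le s^n+\varepsilon$. Since $u_{i1}\ge\prod_{j\ne i}x_{j1}\ge m^{-d}$, formula (4) gives

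$$s_{ib}\,\frac{u_{ib}}{u_{i1}}\le c_b\Pi_b+\varepsilon m^d\le s^n+2\varepsilon m^d .$$

The inequality of arithmetic and geometric means gives $\sum_is_{ib}\ge ns$ for each $b$. So some player $i$ has $\sum_{b\ge2}s_{ib}\ge(m-1)s$. Her share satisfies

$$r_i\le\frac{1+\sum_{b\ge2}s_{ib}u_{ib}/u_{i1}}{1+\sum_{b\ge2}s_{ib}}\le\rho+2\varepsilon m^n .$$

Now let $\varepsilon\to0$.

(2) Take $c=(1,\gamma,\dots,\gamma)$ with $\varepsilon^2\le\gamma\le1$. By Lemma 3(3), each player gives equal probabilities to actions $2,\dots,m$. Put

$$\mu(\gamma)=\min_ix_{i1},\qquad p=\frac1{1+(m-1)s}.$$

Then $\mu(1)\le1/m<p\le\rho$.

Suppose $\mu(\gamma)=p$ for some $\gamma$. For all $j$ and all $b\ge2$ we have $x_{jb}\le sp\le sx_{j1}$. Hence $u_{ib}/u_{i1}\le s^d+\varepsilon m^d$ for every $i$. A player with $x_{i1}=p$ has

$$r_i\le p+(1-p)s^d+\varepsilon m^d=\rho+\varepsilon m^d .$$

Otherwise $\mu(\varepsilon^2)<p$ by continuity. At $\gamma=\varepsilon^2$, (4) gives $u_{ib}/u_{i1}\le2\varepsilon$. A player with $x_{i1}<p$ then has $r_i\le p+2\varepsilon\le\rho+2\varepsilon$. Again let $\varepsilon\to0$.

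(3) The proof of (2) used label-freeness twice: to get equal probabilities on actions $2,\dots,m$, and to get $\mu(1)\le1/m$. For $m=2$ the first condition is automatic. In $G_\varepsilon(1,1)$, player $1$ gives some action probability at most $1/2$. Let that action play the role of action $1$. Then the second condition holds too. □

Differentiation shows that the minimizer is the unique positive root of

$$d(m-1)s^n+ns^d=1,$$

and that $\rho_{n,m}=ns^d$. Consequently

$$\rho_{2,m}=\frac2{1+\sqrt m},\qquad \rho_{n,m}\sim n\,(dm)^{-d/n}\quad(n\text{ fixed},\ m\to\infty).$$

The approximation factor of Tang and Zhang [2] is therefore optimal, including its constant, in each class of Theorem 4. The table lists some values.

| | $m=2$ | $m=3$ | $m=10$ | $m=100$ |
|---|---|---|---|---|
| $n=2$ | .828 | .732 | .481 | .182 |
| $n=3$ | .750 | .622 | .333 | .083 |
| $n=4$ | .704 | .562 | .267 | .054 |

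## 7 Some Extensions

### 7.1 Adding a Constant

Peng observes that adding a constant to the payoffs can change the PPE. A dependence of this kind cannot be removed from any useful guarantee.

**Corollary 2.** *Suppose $\Gamma_{v+t\mathbf 1}=\Gamma_v$ for all positive $v$ and all $t>0$. A continuous symmetric prediction can meet $\Gamma$ if and only if uniform random play meets it.*

**Proof.** If such a prediction exists, Theorem 3 gives $P(v+t\mathbf 1)\in\Gamma_v$ for every $t>0$. As $t\to\infty$ this vector tends to the uniform one, and $\Gamma_v$ is closed. Conversely, uniform play is a continuous symmetric prediction. □

### 7.2 Adding Free Parameters

An exponent $\alpha>0$ can enter the model in two ways. If weights are proportional to $(\mathbb E\,U_i)^\alpha$ and $\alpha>1/d$, Corollary 1 shows that some positive game has several rest points.

The formula in [1] instead uses $\mathbb E[U_i^\alpha]$. For two players its limit is $\phi^*$ of the game with payoffs $U_i^\alpha$. This is a continuous symmetric prediction for every $\alpha$. By Theorem 4 its guaranteed share never exceeds $2/(1+\sqrt m)$, the value reached at $\alpha=1$. So no value of $\alpha$ improves the worst case.

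### 7.3 Approximately Monotone Predictions

The order of $\rho_{n,m}$ in $m$ survives large violations of monotonicity, with no symmetry assumed.

**Theorem 5.** *Every continuous $K$-monotone prediction satisfies*

$$r(\phi)\le2K\Big(\frac n{m-1}\Big)^{(n-1)/n}.$$

**Proof.** Put $\theta=K\big(n/(m-1)\big)^{d/n}$, and suppose that $r(\phi)>2\theta$. Then $\theta<1/2$. Fix $\varepsilon<\theta/2$. Consider $G_\varepsilon(c)$ with $c_1=1$ and $c_b\in[\varepsilon^2,K^n]$ for $b\ge2$. Put

$$g_b=\max_i\frac{u_{ib}}{u_{i1}}-\theta .$$

At $c_b=\varepsilon^2$, (4) gives $g_b\le2\varepsilon-\theta<0$. At $c_b=K^n$, Lemma 3(1) gives $x_{j1}\le Kx_{jb}$ for every $j$. Then $u_{i1}\le u_{ib}/K$, so $g_b>0$. By Lemma 2 there is a point with $g=0$.

At this point $r_j\le x_{j1}+\theta$ for every $j$, so $x_{j1}\ge r(\phi)-\theta$. Also, for each $b\ge2$ some player $i$ has $u_{ib}=\theta u_{i1}$. For that player

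$$K^n\Big(\varepsilon+\prod_{j\ne i}x_{jb}\Big)\ge\theta\prod_{j\ne i}x_{j1}.$$

Let $\varepsilon\to0$ along a sequence on which the profiles converge and the player chosen for each $b$ is constant. In the limit, $x_{j1}>\theta$ for all $j$. For each $b\ge2$, some $j$ satisfies $x_{jb}\ge(\theta K^{-n})^{1/d}x_{j1}$. Therefore

$$n\ge\sum_j\sum_{b\ge2}x_{jb}>(m-1)(\theta K^{-n})^{1/d}\,\theta=n,$$

a contradiction. □

This gives a statement about every continuous two-person prediction. Suppose it guarantees the share $r$, and let $1\le K<r\sqrt{(m-1)/8}$. Then in some game a player uses one action more than $K$ times as often as another action that pays more than $K$ times as much.

### 7.4 Games on Networks

**Theorem 6.** *Let $1\le k\le n-1$. Restrict attention to positive $n$-person games in which each payoff depends on the player's own action and on the actions of at most $k$ others. On this class, Theorems 1, 3 and 4 hold with the exponent $1/k$ in the power rule and with $\rho_{k+1,m}$ in place of $\rho_{n,m}$.*

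**Proof.** In the proof of Theorem 1, take the tensor product over the at most $k$ relevant opponents. Then (3) holds with exponent $1/k$, and the rest of that proof is unchanged. The lower bound on the share follows as in Theorem 4.

For the converses, extend any positive $(k+1)$-person game by players who have constant payoffs and affect nobody. A prediction on the network class then induces a prediction on all positive $(k+1)$-person games. The induced prediction inherits continuity, each property in 3.1.2, and every guarantee. Apply Theorems 3 and 4 to it. □

## 8 Conclusion

Payoff-proportional learning, with exponent $1/(n-1)$, meets every guarantee that any continuous symmetric prediction can meet on all positive games. The same is true when monotonicity replaces the assumption on action labels. For two players, the original model of [1] is therefore optimal in this sense.

We have not determined the best share for $m\ge3$ when continuity is the only assumption. Theorems 4 and 5 restrict any prediction that beats $\rho_{n,m}$. It must depend on action labels, and it must sometimes favor an inferior action over the unique best reply. For fixed $n$, an unbounded improvement requires unboundedly large reversals.

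## Reference

[1] Peng, Binghui. "A new method of learning." Manuscript (2017).

[2] Tang, Pingzhong, and Hanrui Zhang. "Unit-sphere games." arXiv:1509.05480 (2015).

[3] Feder, Tomás, Hamid Nazerzadeh, and Amin Saberi. "Approximating Nash equilibria using small-support strategies." ACM Conference on Electronic Commerce (2007).

[4] Luce, R. Duncan. *Individual Choice Behavior.* Wiley (1959).

[5] Chen, Hsiao-Chi, James W. Friedman, and Jacques-François Thisse. "Boundedly rational Nash equilibrium: a probabilistic choice approach." Games and Economic Behavior 18 (1997): 32–54.

[6] Goeree, Jacob K., Charles A. Holt, and Thomas R. Palfrey. "Regular quantal response equilibrium." Experimental Economics 8 (2005): 347–367.

[7] Birkhoff, Garrett. "Extensions of Jentzsch's theorem." Transactions of the American Mathematical Society 85 (1957): 219–227.

[8] Friedland, Shmuel, Stéphane Gaubert, and Lixing Han. "Perron–Frobenius theorem for nonnegative multilinear forms and extensions." Linear Algebra and its Applications 438 (2013): 738–749.

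[9] Gautier, Antoine, Francesco Tudisco, and Matthias Hein. "The Perron–Frobenius theorem for multi-homogeneous mappings." arXiv:1801.05034 (2018).

[10] Pauly, Arno. "How discontinuous is computing Nash equilibria?" arXiv:0907.1482 (2009).

[11] Harsanyi, John C., and Reinhard Selten. *A General Theory of Equilibrium Selection in Games.* MIT Press (1988).

[12] Duan, Zhijian, Yunxuan Ma, and Xiaotie Deng. "Are equivariant equilibrium approximators beneficial?" arXiv:2301.11481 (2023).

[13] Hart, Sergiu, and Andreu Mas-Colell. "Uncoupled dynamics do not lead to Nash equilibrium." American Economic Review 93 (2003): 1830–1836.

[14] Milionis, Jason, Christos Papadimitriou, Georgios Piliouras, and Kelly Spendlove. "Nash, Conley, and computation: impossibility and incompleteness in game dynamics." arXiv:2203.14129 (2022).
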